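\documentclass{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\renewcommand{\qedsymbol}{\rule{5pt}{5pt}}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent{\bf #1:}}
\newcommand{\step}[1]{\par\vspace{2mm}\noindent{\it #1.}}
\newcommand{\gap}{\par\vspace{4mm}\noindent}
\newcommand{\KL}{\mathrm{KL}}
\title{\bf A Sharp Comparison of the Weak and Strong Uniform Glivenko-Cantelli Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Crowe proved, without measurability conditions, that weak uniform Glivenko-Cantelli classes are strong uniform Glivenko-Cantelli. We show in the same generality that the two error probabilities in these definitions, taken at the same accuracy $\epsilon$, have the same order of magnitude. Their limiting ratio is $2+O(\epsilon)$ for every such class. We also prove a finite sample comparison with the optimal factor $2$, valid for each law separately and for every class of bounded oscillation.
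\end{abstract}

\section*{Introduction}

Fix a measurable space $(S,\Sigma)$ and write $\mathcal P$ for the set of its probability laws. Let $H$ be a class of real measurable functions on $S$, not all constant, that are integrable under the laws considered. If $X_1,X_2,\dots$ are i.i.d.\ with law $P$, let $P_n$ be the empirical law of the first $n$ of them and put $\|P_n-P\|_H=\sup_{f\in H}|P_nf-Pf|$. With an asterisk marking a measurable cover, define
\begin{align*}
w_n(\epsilon)&=\sup_{P\in\mathcal P}P^n\{\|P_n-P\|_H^*>\epsilon\},\\
s_n(\epsilon)&=\sup_{P\in\mathcal P}P^\infty\{\sup_{k\ge n}\|P_k-P\|_H^*>\epsilon\}.
\end{align*}
The class is {\it weak uniform Glivenko-Cantelli} if $w_n(\epsilon)\to0$ for all $\epsilon>0$, and {\it strong uniform Glivenko-Cantelli} if $s_n(\epsilon)\to0$ for all $\epsilon>0$. Its oscillation is $M=\sup_{f\in H}(\sup f-\inf f)$.

\gap
Clearly $w_n\le s_n$. Dudley, Gin\'e and Zinn [6] proved that the two properties are equivalent for image admissible Suslin classes, and Crowe [3] removed that hypothesis. Crowe's proof bounds $s_n(\epsilon)$ by concentration about the mean and a union bound. Better bounds follow from Pollard's observation [12] that $\|P_k-P\|_H$ is a reverse submartingale; see [15, Lemma 2.4.5] and Manole and Ramdas [10]. At a fixed sample size, and under measurability conditions, Alon, Hanneke, Moran and Waknine [1] have found the optimal sample complexity in terms of the fat-shattering dimension. These results bound $s_n$ or $w_n$ by moments or by a dimension, and do not determine how large $s_n$ is relative to $w_n$. For one function and one law, that question was answered asymptotically by Siegmund [14]. The regime $n\asymp\epsilon^{-2}$, again for a fixed law, was treated by Hjort and Fenstad [9] for estimators such as the empirical distribution function.

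\gap
This paper compares the two sequences directly, and like [3] it places no measurability condition on the class. Theorem 1 says that for every $P$ and $n$, and every class with $M<\infty$,
\[
P^\infty\{\sup_{k\ge n}\|P_k-P\|_H^*>\epsilon+2M/n\}\le 2P^n\{\|P_n-P\|_H^*>\epsilon\}.
\]
Crowe's theorem follows on taking suprema. Theorem 2 removes the term $2M/n$ for weak uniform Glivenko-Cantelli classes and gives a matching lower bound: for every such class,
\[
2-O(\epsilon/M)\le\liminf_{n\to\infty}\frac{s_n(\epsilon)}{w_n(\epsilon)}\le\limsup_{n\to\infty}\frac{s_n(\epsilon)}{w_n(\epsilon)}\le2+O(\epsilon/M)
\]
as $\epsilon/M\to0$. The bounds are explicit, finite for all $0<\epsilon<M$, and depend only on $\epsilon/M$. We also find the common exponential rate of the two sequences. We finish by extending Crowe's theorem to arbitrary families of laws, and by showing that for general classes the equivalence at a fixed $\epsilon$ can fail, though at no more than one value of $\epsilon$.

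\section*{Background Material}

We use standard facts about covers [15, Section 1.2]. The cover $D^*$ is measurable, dominates $D$ everywhere, and is almost surely below every other measurable majorant. So if $V$ is measurable and $D\le V$ on a measurable set $A$, then $D^*\le V$ a.s.\ on $A$. In particular, a measurable condition that holds on $A\cap\{D>t\}$ holds a.s.\ on $A\cap\{D^*>t\}$. We call either step {\it passing to the cover}. On product spaces, covers commute with coordinate projections and permutations. We choose covers to respect any constant bounds on $D$, and to be symmetric when $D$ is (take the minimum over permutations).

\head{Proposition} If $H$ is weak uniform Glivenko-Cantelli, then $0<M<\infty$ and
\[ a_m=\sup_{P\in\mathcal P}E\|P_m-P\|_H^*\longrightarrow0. \]
If also its members take values in $[0,1]$, then for each $r>0$ there is an $N$ such that, for every $P$, some subset of $H$ with at most $N$ elements is $r$-dense in $H$ for the $L^1(P)$ distance.

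\head{Proof} The first assertions are [5, Proposition 10.2] and the Lemma in [3]. For the last, call a finite set $t$-shattered if there is a function $\ell$ on it such that, for each of its subsets, some $f\in H$ has $f\ge\ell+t$ on the subset and $f\le\ell$ on the remaining points. Let $d(t)$ be the supremum of the sizes of such sets. By Mendelson and Vershynin [11, Theorem 1], there are absolute constants $c,C>0$ such that for $0<r<1$ and any $P$, an $r$-separated subset of $H$ in $L^2(P)$ has at most $(2/r)^{Cd(cr)}$ elements. So it suffices to show $d(t)<\infty$.

Suppose $P$ is uniform on a $t$-shattered set of size $2m$. Given a sample of size $m$ from this set, choose $f\in H$ high on the sampled points and low on the others, and $f'\in H$ with the opposite pattern. Then $(P_m-P)(f-f')\ge t$. Hence $a_m\ge t/2$, which fails for large $m$. $\qedsymbol$

\gap
The first lemma compares the median and the mean in sampling without replacement. Its proof uses the zero bias transformation of Goldstein and Reinert [8], with a test function chosen to give probability $1/2$ with no error term.

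\head{Lemma 1} Let $z_1,\dots,z_k$ lie in an interval of length $M$ and have average $\bar z$, and let $1\le n\le k$. At least half of the $n$-element sets $I\subset\{1,\dots,k\}$ satisfy
\[ \sum_{i\in I}z_i\ge n\bar z-2M. \]

\head{Proof} We may assume that $M=1$, $\bar z=0$, $n<k$, and the $z_i$ are not all zero. Let $I$ be uniformly distributed, $T=\sum_{i\in I}z_i$ and $v=ET^2$. Let $R_{ij}$ be the sum of the $z_l$ over a uniform $(n-1)$-element set of indices different from $i,j$. Since $kT=\sum_{i\in I,\,j\notin I}(z_i-z_j)$, every Lipschitz function $\varphi$ satisfies
\begin{align}
E[T\varphi(T)]&=\frac{n(k-n)}{k^2(k-1)}\sum_{i<j}(z_i-z_j)E[\varphi(R_{ij}+z_i)-\varphi(R_{ij}+z_j)]\notag\\
&=vE\varphi'(T^\circ).\label{zb}
\end{align}
Here $T^\circ=R_{ij}+V$, the pair $i<j$ is drawn with probability proportional to $(z_i-z_j)^2$, and given the pair, $V$ is uniform between $z_i$ and $z_j$ and independent of $R_{ij}$. The constant $v$ is identified by taking $\varphi(x)=x$.

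We can arrange that $|T^\circ-T|\le1$. Draw the pair independently of $I$. If $I$ contains exactly one of $i,j$, delete it. If it contains neither, delete a uniform $l\in I$. If it contains both, delete them and add a uniform $l\notin I$. By symmetry the resulting set can be used to define $R_{ij}$. In the first two cases $T^\circ-T$ is $V$ minus one of the $z$'s, and in the third it is $z_l-(z_i+z_j-V)$. Each is a difference of two points of the given interval.

Put $\rho(u)=\exp(-v(u\log u-u+1))$ and
\[
\varphi_+(x)=\int_1^\infty u^{-x-1}\rho(u)\,du,\qquad \varphi_-(x)=\int_0^1u^{-x-1}\rho(u)\,du,
\]
the first for all real $x$ and the second for $x<0$. Both are positive and convex, $\varphi_+$ decreases, and $\varphi_-$ increases. As $\rho'(u)=-v\rho(u)\log u$, integration by parts gives
\begin{equation}\label{parts}
x\varphi_\pm(x)-v\varphi_\pm'(x-1)=\pm1.
\end{equation}
Also $\rho(1-u)\le\rho(1+u)$ for $0<u<1$, so $\alpha=\varphi_-(-1)/\varphi_+(-1)\le1$. Let $\varphi$ be the Lipschitz function equal to $\varphi_-$ on $(-\infty,-1]$ and to $\alpha\varphi_+$ on $[-1,\infty)$. For $|y-x|\le1$ and $y\ne-1$ we bound $\Delta=x\varphi(x)-v\varphi'(y)$ using (\ref{parts}).
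\begin{itemize}
\item If $x<-2$, then $\varphi'(y)\ge\varphi_-'(x-1)$, so $\Delta\le-1$.
\item If $-2\le x<-1$, then $\Delta\le-v\alpha\varphi_+'(-1)=\alpha\le1$.
\item If $x\ge-1$, then $\varphi'(y)\ge\alpha\varphi_+'(x-1)$, by convexity when $y>-1$ and by signs when $y<-1$. So $\Delta\le\alpha\le1$.
\end{itemize}
Since $T^\circ$ has no atoms, (\ref{zb}) now gives $0\le\Pr\{T\ge-2\}-\Pr\{T<-2\}$. $\qedsymbol$

\gap
Call $H$ {\it normalized} if it is convex, consists of $[0,1]$-valued functions, is closed under $f\mapsto1-f$, and has $M=1$. In that case $\|P_n-P\|_H=\sup_{f\in H}(P_n-P)f$. Any class with $0<M<\infty$ can be normalized by taking the convex hull of the functions $(f-\inf f)/M$ and $1-(f-\inf f)/M$. This just divides $\|P_n-P\|_H$ by $M$.

The next lemma shows that Chernoff's bound for one function survives the supremum, uniformly in the law. The use of relative entropy follows Csisz\'ar [4], and the conditioning that makes a block nearly independent is the device behind the finite de Finetti theorem in [7].

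\head{Lemma 2} Let $H$ be normalized and weak uniform Glivenko-Cantelli, and fix $\theta>0$. For $P\in\mathcal P$ and nonempty $G\subset H$ put $\Lambda=\sup_{f\in G}\log Pe^{\theta(f-Pf)}$. Then
\[
P^n\{(\sup_{f\in G}(P_n-P)f)^*>t\}\le\exp(-n(\theta t-\Lambda-o(1))),
\]
where the $o(1)$ is uniform in $P$, $G$ and $t\in[0,1]$.

\head{Proof} Write $V_n$ for the cover on the left and $e^{-nR}$ for the probability. Since $\Lambda\ge0$ we may assume $R<\theta$. The law $\mu=P^n(\,\cdot\mid V_n>t)$ is exchangeable and has relative entropy $\KL(\mu\|P^n)=nR$. In this proof $E$ refers to $\mu$. Conditional laws under $\mu$ are given by ratios of densities, so they exist on any $S$.

Let $Q_j$ be the conditional law of $X_{j+1}$ given $X_1,\dots,X_j$, and let $d_j=E\,\KL(Q_j\|P)$. The chain rule gives $\sum_{j=0}^{n-1}d_j=nR$. By exchangeability $Q_j=E[Q_{j+1}\mid X_1,\dots,X_j]$, so convexity gives $d_j\le d_{j+1}$. For positive integers $m,J$ with $n\ge2mJ$ it follows that
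\[ d_{mJ}\le\frac{nR}{n-mJ}\le R+\frac{2\theta mJ}{n}\le2\theta. \]
Hence $d_{r+m}-d_r\le2\theta/J$ for some $r\in\{0,m,\dots,(J-1)m\}$. Let $\nu$ be the conditional law of $(X_{r+1},\dots,X_{r+m})$ given $X_1,\dots,X_r$. All its marginals equal $Q=Q_r$, so
\[
E\,\KL(\nu\|Q^m)=E\,\KL(\nu\|P^m)-md_r=\sum_{j=r}^{r+m-1}(d_j-d_r)\le\frac{2\theta m}{J}.
\]
Now $P_n$ is the average of the empirical laws of its subsamples of size $m$. Passing to the cover, $V_n$ is a.s.\ at most the average of $V_m$ over these subsamples. As $|V_m|\le1$, Pinsker's inequality yields
\[
t\le EV_n\le E\int V_m\,d\nu\le E\int V_m\,dQ^m+2\sqrt{\theta m/J}.
\]
For any fixed $Q\ll P$, the function $\sup_{f\in G}(Q-P)f+\|P_m-Q\|_H^*$, with the cover taken under $Q^m$, is a measurable majorant of $\sup_{f\in G}(P_m-P)f$. It therefore dominates $V_m$ a.s.\ under $P^m$, and so under $Q^m$. The variational inequality for relative entropy gives $\theta(Q-P)f\le\KL(Q\|P)+\Lambda$ for $f\in G$. Thus $\theta\int V_m\,dQ^m\le\KL(Q\|P)+\Lambda+\theta a_m$, and altogether
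\[
\theta t\le R+\frac{2\theta mJ}{n}+\Lambda+\theta a_m+2\theta\sqrt{\theta m/J}.
\]
Choose $m$ large, then $J$, then $n$. $\qedsymbol$

\gap
We now introduce the constants in Theorem 2. For $0<\epsilon<1$ let
\[
g=\min_{0<p\le1-\epsilon}\Big[(p+\epsilon)\log\frac{p+\epsilon}{p}+(1-p-\epsilon)\log\frac{1-p-\epsilon}{1-p}\Big].
\]
The bracket tends to $+\infty$ at the left endpoint, and its derivative does so at the right endpoint. Thus we can fix an interior minimizer $p$. Set
\[
q=p+\epsilon,\qquad\lambda=\log\frac{q(1-p)}{p(1-q)},\qquad\psi(\theta)=\log(1-p+pe^\theta)-\theta q.
\]
The function $\psi$ is strictly convex, vanishes at $0$, tends to $+\infty$, and has minimum $\psi(\lambda)=-g$. Let $\gamma>\lambda$ be its positive zero. Finally, for a law $P$ and a measurable $f:S\to[0,1]$ put
\[ b(f)=|Pf-p|+P(f(1-f)). \]
Then $b(f)\to0$ exactly when the law of $f$ converges weakly to Bernoulli$(p)$.

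\head{Lemma 3} (i) We always have $\log Pe^{\lambda(f-Pf)}\le\lambda\epsilon-g$. For each $\delta>0$ there is a $\kappa>0$, independent of $P$ and $f$, such that the bound improves to $\lambda\epsilon-g-\kappa$ when $b(f)\ge\delta^2$.

\noindent
(ii) As $\epsilon\to0$, $\lambda\sim4\epsilon$ and $\gamma=2\lambda+O(\lambda^2)$.

\head{Proof} The first order condition at $p$ is
\begin{equation}\label{foc}
\lambda=\frac{\epsilon}{p(1-p)}=\frac{e^\lambda-1}{1-p+pe^\lambda}.
\end{equation}
So $p$ is the unique maximizer of the strictly concave function $\chi(u)=\log(1-u+ue^\lambda)-\lambda u$, and $\chi(p)=\lambda\epsilon-g$. Convexity of the exponential gives $\log Pe^{\lambda(f-Pf)}\le\chi(Pf)$, with equality only if $f\in\{0,1\}$ a.s. The first bound therefore holds, with equality only if $b(f)=0$. The second follows by weak compactness of the set of laws on $[0,1]$.

By (\ref{foc}), $p=1/\lambda-1/(e^\lambda-1)<1/2$ and $1-\lambda/(e^\lambda-1)=\lambda p\le2\epsilon$. So as $\epsilon\to0$ we have $\lambda\to0$, $p\to1/2$ and $\lambda\sim4\epsilon$. Taylor's formula gives $\psi(\theta)=p(1-p)\theta(\theta/2-\lambda)+O(\theta^3)$ uniformly in $\epsilon$. Hence $\psi$ changes sign between $2\lambda-C\lambda^2$ and $2\lambda+C\lambda^2$ for a suitable constant $C$. $\qedsymbol$

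\section*{Main Results}

The first theorem is an analogue of L\'evy's maximal inequality with time running backwards. As in the classical inequality, the factor $2$ comes from a median.

\head{Theorem 1} Let $H$ be any class with $M<\infty$. For every $P\in\mathcal P$, $n\ge1$ and $\epsilon>0$,
\[
P^\infty\{\sup_{k\ge n}\|P_k-P\|_H^*>\epsilon+2M/n\}\le 2P^n\{\|P_n-P\|_H^*>\epsilon\}.
\]

\head{Proof} The set $A=\{\|P_n-P\|_H^*>\epsilon\}\subset S^n$ is measurable and symmetric. For $k\ge n$ let $U_k$ be the proportion of $n$-element sets $I\subset\{1,\dots,k\}$ with $(X_i)_{i\in I}\in A$. These U-statistics form a nonnegative reverse martingale with mean $P^n(A)$.

Suppose $\|P_k-P\|_H>\epsilon+2M/n$. Then $(P_k-P)f>\epsilon+2M/n$ for some $f\in H\cup(-H)$, and Lemma 1 with $z_i=f(X_i)$ shows that $U_k\ge1/2$. Passing to the cover, $U_k\ge1/2$ a.s.\ on $\{\|P_k-P\|_H^*>\epsilon+2M/n\}$. By Doob's inequality, the probability that $U_k\ge1/2$ for some $k\ge n$ is at most $2P^n(A)$. $\qedsymbol$

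\gap
For $\epsilon\ge M$ both $w_n(\epsilon)$ and $s_n(\epsilon)$ vanish, so the next theorem covers every nontrivial accuracy.

\head{Theorem 2} Let $H$ be a weak uniform Glivenko-Cantelli class, let $0<\epsilon<M$, and let $g,\lambda,\gamma$ be the constants defined above with $\epsilon/M$ in place of $\epsilon$. Then
\begin{equation}\label{rate}
\lim_{n\to\infty}\frac1n\log w_n(\epsilon)=\lim_{n\to\infty}\frac1n\log s_n(\epsilon)=-g
\end{equation}
and
\begin{equation}\label{ratio}
e^{-\gamma-\lambda}\,\frac{1-e^{-\gamma}}{1-e^{\lambda-\gamma}}\le\liminf_{n\to\infty}\frac{s_n(\epsilon)}{w_n(\epsilon)}\le\limsup_{n\to\infty}\frac{s_n(\epsilon)}{w_n(\epsilon)}\le2e^{3\lambda}.
\end{equation}
Both bounds in (\ref{ratio}) are $2+O(\epsilon/M)$ as $\epsilon/M\to0$.

\gap
The number $g$ is the classical exponent of the Kolmogorov-Smirnov statistic [13]; see [17] for large deviations over function classes under a fixed law. In Siegmund's setting [14] of a single function, the ratio is governed by the maximum of a random walk. We will show that near the level $\epsilon$ the supremum over $H$ moves like one Bernoulli walk, whatever the class, outside an event of probability $o(w_n(\epsilon))$.

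\head{Proof} Assume that $H$ is normalized, and write $w_n=w_n(\epsilon)$ and $s_n=s_n(\epsilon)$. Let $\Pr$ denote probability when sampling from $P$. Every $o(\cdot)$ below, and every requirement that $n$ be large, is uniform in $P$. Put
\[
D_k=\sup_{f\in H}\sum_{i=1}^k(f(X_i)-Pf-\epsilon),\qquad Z_k=D_k^*=k(\|P_k-P\|_H^*-\epsilon).
\]
Since $|D_k-D_{k-1}|\le2$, we have $|Z_k-Z_{k-1}|\le2$ a.s.

\step{Step 1: the exponent}
Theorem 1 gives $s_n\le2w_n(\epsilon-2/n)$ for large $n$. By Lemma 2 with $G=H$ and $\theta=\lambda$, and Lemma 3(i), this is at most $e^{-n(g-o(1))}$. Conversely, choose $f\in H$ and $x,y\in S$ with $d=f(x)-f(y)$ close to $1$, and let $P$ put masses $p$ and $1-p$ at $x$ and $y$. Then $w_n$ is at least the probability that a Binomial$(n,p)$ variable exceeds $n(p+\epsilon/d)$. By Stirling's formula, the exponential decay rate of this probability tends to $g$ as $d\to1$. This proves (\ref{rate}).

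\step{Step 2: good samples}
Given $0<\delta<1$, take $\kappa$ from Lemma 3 and fix $\eta$ with
\[ 0<3\eta<\min(\delta,\epsilon,1-\epsilon,\kappa/\lambda). \]
Put $\theta_0=2(g+2)/\eta$. For each $P$ let $H_0\subset H$ be $e^{-\theta_0}$-dense in $L^1(P)$ with at most $N$ elements, where $N$ is independent of $P$. We claim that there are symmetric measurable sets $\Omega_k\subset S^k$, with $\Pr(\Omega_{n-1}^c)+\Pr(\Omega_n^c)=o(w_n)$, on which
\begin{itemize}
\item[(a)] every $f\in H$ with $(P_k-P)f>\epsilon-3\eta$ has $b(f)\le\delta^2$;
\item[(b)] $\|P_k-P\|_H^*\le\epsilon+\eta$;
\item[(c)] $\|P_k-P\|_H\le\max_{h\in H_0}(P_k-P)h+\eta$.
\end{itemize}
To obtain $\Omega_k$, remove three events of the form considered in Lemma 2. For (a) take $G=\{f\in H:b(f)>\delta^2\}$ (if nonempty), $\theta=\lambda$ and $t=\epsilon-3\eta$. Then $\theta t-\Lambda\ge g+\kappa-3\lambda\eta$. For (b) take $G=H$, $\theta=\lambda$ and $t=\epsilon+\eta$. Then $\theta t-\Lambda\ge g+\lambda\eta$. For (c) take $\theta=\theta_0$, $t=\eta/2$ and
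\[ G=\{(f+1-h)/2: f,h\in H,\ P|f-h|\le e^{-\theta_0}\}\subset H. \]
Since $e^{\theta y}\le1+e^\theta|y|$ for $|y|\le1$, here $\Lambda\le\log2$ and $\theta t-\Lambda\ge g+1$. All three exponents exceed $g$, so Step 1 proves the claim.

\step{Step 3: continuing the sample}
Consider the random walk from $0$ whose steps are $1-q$ with probability $p$ and $-q$ otherwise. Let $\pi(u)$ be the probability that it ever exceeds $u\ge0$. The walk drifts to $-\infty$ and overshoots $u$ by at most $1$. As $\psi(\gamma)=0$, optional stopping of its exponential martingale gives
\begin{equation}\label{pi}
\pi(u)\ge e^{-\gamma(u+1)}.
\end{equation}

Fix $L,u\ge0$ and $0<\tau<1$. We claim there is a $j$ such that, for each small enough $\delta$ and all large $n$, a.s.\ on $\Omega_n\cap\{Z_n>-L\}$,
\begin{equation}\label{cont}
\Pr\{\max_{1\le i\le j}Z_{n+i}>u-L\mid X_1,\dots,X_n\}\ge(1-\tau)\pi(u).
\end{equation}
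Choose $j$ so that the walk exceeds $u$ within $j$ steps with probability greater than $(1-\tau)\pi(u)$. This is an open condition on the steps. By the portmanteau theorem, if $\delta$ is small the same bound holds for the walk with steps $f(X_i)-Pf-\epsilon$ whenever $b(f)\le\delta^2$. At a point of $\Omega_n$ with $D_n>-L$, choose $f$ whose sum in the definition of $D_n$ exceeds $-L$. If $n>L/\eta$, then (a) gives $b(f)\le\delta^2$. Using this $f$ at times $n+1,\dots,n+j$ proves (\ref{cont}) at that point, with the conditional probability computed by integrating over the next $j$ coordinates. Now pass to the cover.

Take $u=L+3$ and $\tau=1/2$. If $n\ge2j$, the event in (\ref{cont}) implies that $\|P_k-P\|_H^*>\epsilon+2/n$ for some $k>n$. By Theorem 1 it has probability at most $2w_n$. Integrating (\ref{cont}), we get for large $n$
\begin{equation}\label{crude}
\Pr\{Z_n>-L\}\le\frac{5w_n}{\pi(L+3)}.
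\end{equation}

\step{Step 4: moving the level}
We show that if $\phi:\mathbb R\to[0,1]$ is $1$-Lipschitz and vanishes near $-\infty$, then
\begin{equation}\label{shift}
E\phi(Z_n+1)=e^\lambda E\phi(Z_n)+o(w_n).
\end{equation}
Choose $L\ge5$ with $\phi=0$ on $(-\infty,5-L]$, and put
\[ A=\{Z_{n-1}>-L\},\qquad B=\{Z_n>2-L\}. \]
Up to null sets $B\subset A\subset\{Z_n>-L-2\}$, so $\Pr(A)=O(w_n)$ by (\ref{crude}). Now fix an arbitrary $\delta\in(0,1)$ and use the corresponding objects from Step 2. Write $\approx$ for equality up to an error of at most $(C\delta+o(1))w_n$, with $C$ independent of $\delta$ and $P$. All integrands below are bounded, so events of probability $o(w_n)$ may be discarded.

We first select a near maximizer that rarely changes between times $n-1$ and $n$. Order $H_0$, and let $U$ be uniform on $[\epsilon-3\eta,\epsilon-2\eta]$ and independent of the sample. Let $h_k$ be the first $h\in H_0$ with $(P_k-P)h>U$, or the first element of $H_0$ if there is none. Since $|P_nh-P_{n-1}h|\le1/n$, the conditional probability of $h_n\ne h_{n-1}$ given the sample is at most $N/(n\eta)$. Hence
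\begin{equation}\label{stable}
\Pr(A\cap\{h_n\ne h_{n-1}\})=o(w_n).
\end{equation}
For $k>L/\eta$, properties (c), (a) and (b) in turn show that a.s.\ on $\Omega_k\cap\{Z_k>-L\}$,
\begin{equation}\label{sel}
(P_k-P)h_k>\epsilon-3\eta,\qquad b(h_k)\le\delta^2,\qquad|P_kh_k-q|\le2\delta.
\end{equation}
Put
\[ \xi=h_{n-1}(X_n),\qquad R=Z_n-Z_{n-1}-\xi+q. \]
We claim that
\begin{equation}\label{incr}
E[\xi(1-\xi);B]\approx0\qquad\mbox{and}\qquad E[|R|;B]\approx0.
\end{equation}
For the first relation, enlarge $B$ to $A$, integrate over $X_n$, and use (\ref{sel}).

For the second, we begin with the negative part $R_-$. Fix the value of $U$, and for $x\in S^{n-1}$ put
\[ \Phi(x,t)=\int\big(t+h_{n-1}(y)-q-Z_n(x,y)\big)_+\,dP(y). \]
This is measurable in $x$, and continuous and nondecreasing in $t$. Suppose $x\in\Omega_{n-1}$ and $f\in H$ are such that $t_f=\sum_{i<n}(f(x_i)-Pf-\epsilon)>-L$. For large $n$ the hypothesis of (a) holds for $f$ and, by (c), for $h_{n-1}$. So it holds for $\bar f=(f+h_{n-1})/2\in H$, and
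\[ P(f-h_{n-1})^2\le4P(\bar f(1-\bar f))\le4\delta^2. \]
As $Z_n(x,y)\ge t_f+f(y)-Pf-\epsilon$, we obtain
\[ \Phi(x,t_f)\le P|f-h_{n-1}|+|Pf-p|\le3\delta. \]
Thus $D_{n-1}\le\max(V,-L)$ on $\Omega_{n-1}$, where $V(x)=\sup\{t:\Phi(x,t)\le3\delta\}$ is measurable. Passing to the cover, $\Phi(x,Z_{n-1}(x))\le3\delta$ a.s.\ on $A\cap\Omega_{n-1}$. This gives $E[R_-;A]\approx0$.

Next let $\mathcal S$ be the $\sigma$-algebra generated by $U$ and the symmetric measurable functions of $X_1,\dots,X_n$. If $x^{(i)}$ is $x\in S^n$ with its $i$-th entry deleted, then $(n-1)D_n(x)\le\sum_iZ_{n-1}(x^{(i)})$. Passing to the cover and using (b), a.s.\ on $\Omega_n$,
\[ E[Z_n-Z_{n-1}\mid\mathcal S]\le Z_n/n\le\eta. \]
Also $E[h_n(X_n)\mid\mathcal S]=P_nh_n$ and $B\cap\Omega_n\in\mathcal S$. So (\ref{stable}) and (\ref{sel}) give $E[R;B]\le3\delta\Pr(B)+o(w_n)$. Since $|R|=R+2R_-$, this proves (\ref{incr}).

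Now put $Y=Z_{n-1}+1-q$, so that
\[ Z_n=Y-(1-\xi)+R,\qquad Z_n+1=Y+\xi+R. \]
The variables $\phi(Z_n)$, $\phi(Z_n+1)$ and $\phi(Y)$ vanish a.s.\ off $B$. Therefore both $\xi|\phi(Z_n)-\phi(Y)|$ and $(1-\xi)|\phi(Z_n+1)-\phi(Y)|$ are at most $(\xi(1-\xi)+|R|)1_B$. This gives the middle relation in each of the lines
\begin{gather*}
qE\phi(Z_n)\approx E[\xi\phi(Z_n)]\approx E[\xi\phi(Y)]\approx pE\phi(Y),\\
(1-q)E\phi(Z_n+1)\approx E[(1-\xi)\phi(Z_n+1)]\approx E[(1-\xi)\phi(Y)]\approx(1-p)E\phi(Y).
\end{gather*}
The first relation in each line follows from (\ref{stable}) and (\ref{sel}) by conditioning on $\mathcal S$. The last follows from (\ref{sel}) by integrating over $X_n$. Eliminating $E\phi(Y)$ gives $E\phi(Z_n+1)\approx e^\lambda E\phi(Z_n)$. As $\delta$ was arbitrary, (\ref{shift}) holds.

\step{Step 5: the ratio}
Apply (\ref{shift}) to the integer translates of $\phi(z)=\min(1,z_+)$, which lies between $1_{\{z>1\}}$ and $1_{\{z>0\}}$. For each fixed integer $l\ge0$ we obtain
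\begin{equation}\label{levels}
\begin{split}
\Pr\{Z_n>-l\}&\le e^{\lambda(l+1)}\Pr\{Z_n>0\}+o(w_n),\\
\Pr\{Z_n>-l\}&\ge e^{\lambda(l-1)}\Pr\{Z_n>0\}-o(w_n).
\end{split}
\end{equation}
By Theorem 1, $s_n\le2\sup_P\Pr\{Z_n>-2\}\le(2e^{3\lambda}+o(1))w_n$. This is the upper bound in (\ref{ratio}).

For the lower bound, fix $J$ and $\tau$, and use (\ref{pi}) and (\ref{cont}) with $L=u=l$ for $l=0,\dots,J$ and one small $\delta$. Given $X_1,\dots,X_n$, the probability that $Z_k>0$ for some $k>n$ is, a.s.\ on $\Omega_n$, at least
\[
(1-\tau)\max_{0\le l\le J}e^{-\gamma(l+1)}1_{\{Z_n>-l\}}\ge(1-\tau)(1-e^{-\gamma})\sum_{l=0}^Je^{-\gamma(l+1)}1_{\{Z_n>-l\}}.
\]
Integrate, use (\ref{levels}), and take the supremum over $P$. The result is
\[
\liminf_{n\to\infty}\frac{s_n}{w_n}\ge(1-\tau)(1-e^{-\gamma})\sum_{l=0}^Je^{-\gamma(l+1)+\lambda(l-1)}.
\]
Letting $\tau\to0$ and $J\to\infty$ completes the proof of (\ref{ratio}). The last assertion follows from Lemma 3(ii). $\qedsymbol$

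\head{Remark} The factor $2$ in Theorem 1 is optimal for each individual weak uniform Glivenko-Cantelli class, even if $2M/n$ is replaced by $lM/n$ for a larger integer $l$. Indeed, a factor $c$ would give $\limsup s_n/w_n\le ce^{\lambda(l+1)}$ by (\ref{levels}), and then (\ref{ratio}) with $\epsilon\to0$ forces $c\ge2$.

The term $2M/n$ has the right order: for no $n$ can it be replaced by $M/(4n)$. Take $H=\{1_A\}$ and $P(A)=\epsilon\to0$. The right side of Theorem 1 is at most $2n\epsilon$. But with probability asymptotic to $3n\epsilon$ one of the first $3n$ observations lies in $A$, and then $P_{3n}(A)-P(A)>\epsilon+1/(4n)$.

\gap
Since Theorem 1 treats each law separately, its proof also settles the equivalence when $\mathcal P$ is replaced in the definitions by an arbitrary family $\mathcal Q$. In that setting $M$ may be infinite. For a single function the condition below is Chung's [2], and it was shown to be necessary by Waudby-Smith, Larsson and Ramdas [16].

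\head{Corollary} Let $\mathcal Q\subset\mathcal P$, and for $P\in\mathcal Q$ let $F_P$ be the cover under $P$ of $\sup_{f\in H}|f-Pf|$. Then $H$ is strong uniform Glivenko-Cantelli over $\mathcal Q$ if and only if it is weak uniform Glivenko-Cantelli over $\mathcal Q$ and
\[ \lim_{L\to\infty}\sup_{P\in\mathcal Q}P(F_P-L)_+=0. \]

\head{Proof} For sufficiency put $r=(F_P-L)_+$. Truncating $\pm(f-Pf)$ to $[-L,L]$ changes it by at most $r$. Suppose that $\|P_k-P\|_H>3\epsilon+4L/n$ and $P_kr\le\epsilon$. By Lemma 1, some truncated function has average greater than $2\epsilon$ on at least half of the subsamples of size $n$. All these subsamples lie in $A=\{\|P_n-P\|_H^*>\epsilon\}\cup\{P_nr>\epsilon\}$. Argue as in Theorem 1 with this $A$, and apply Doob's inequality also to the reverse martingale $P_kr$. This gives
\[
P^\infty\{\sup_{k\ge n}\|P_k-P\|_H^*>3\epsilon+4L/n\}\le2P^n\{\|P_n-P\|_H^*>\epsilon\}+\frac3\epsilon\int r\,dP.
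\]
Take the supremum over $\mathcal Q$, let $n\to\infty$, and then let $L\to\infty$.

For necessity, note that $F_P(X_k)\le k\|P_k-P\|_H^*+(k-1)\|P_{k-1}-P\|_H^*$ a.s. With $s_n$ taken over $\mathcal Q$, independence gives $1-s_n(1)\le\prod_{k>n}P\{F_P\le2k\}$. Therefore
\[
P(F_P-2n-2)_+\le2\sum_{k>n}P\{F_P>2k\}\le-2\log(1-s_n(1))\longrightarrow0.\quad\qedsymbol
\]

\gap
Finally, consider one accuracy at a time. If $M<\infty$ and $w_n(\epsilon)\to0$, Theorem 1 gives $s_n(\epsilon')\to0$ for every $\epsilon'>\epsilon$. So the conditions $w_n(\epsilon)\to0$ and $s_n(\epsilon)\to0$ are equivalent for all $\epsilon$ with at most one exception. The exception can occur. In particular, the ratio in Theorem 2 need not be bounded without the Glivenko-Cantelli hypothesis, and no larger factor allows the term $2M/n$ to be dropped from Theorem 1.

\head{Example} There is a uniformly bounded class of Borel functions on $[0,1]$ with $w_n(1)\to0$ and $s_n(1)=1$ for all $n$.

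\head{Proof} For $j\ge1$ let $A_j=[0,2^{-j-1}/j]$ and $\eta_j=2^{-j-2}$. Let $H$ consist of the functions
\[
f_{j,B}=1_B+\eta_j\big(1_{A_j\setminus B}+j^{-1}1_{A_j\cap B}\big),\qquad j\ge1,\quad|B|\le2^j.
\]
Take $P$ to be Lebesgue measure, $k=2^j$ and $B=\{X_1,\dots,X_k\}$. Then
\[ (P_k-P)f_{j,B}=1+\eta_j\big(P_k(A_j)/j-P(A_j)\big), \]
which exceeds $1$ if $X_i\in A_j$ for some $2^{j-1}<i\le2^j$. These events are independent, with probabilities asymptotic to $1/(4j)$. Infinitely many of them occur a.s., so $s_n(1)=1$.

Now let $P$ be arbitrary and fix $J$. The functions with $j<J$ have uniformly bounded variation. By the classical Glivenko-Cantelli theorem, which is uniform in $P$, they contribute $o(1)$ to $w_n(1)$. Let $f=f_{j,B}$ with $j\ge J$.

Since $\eta_j1_{A_j}\le f\le1+\eta_jj^{-1}1_{A_j}$, the inequality $(P_n-P)f>1$ implies $P_n(A_j)>JP(A_j)$. The sets $A_j$ decrease, so $P_n(A_j)/P(A_j)$ is a martingale in $j$ with mean $1$ as long as $P(A_j)>0$, and after that $P_n(A_j)=0$ a.s. Hence the probability that $P_n(A_j)>JP(A_j)$ for some $j$ is at most $1/J$.

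Since $1_B\le f\le1_B+\eta_j$, the inequality $(P-P_n)f>1$ implies $P(B)>1-\eta_j$ and $P_n(B)<\eta_j\le1/8$. Then $B$ contains the set $C_j$ of points of $P$-mass at least $\eta_j$, and $P(C_j)\ge1-\eta_j-2^j\eta_j>1/2$. The sets $C_j$ increase. The first one with mass above $1/2$, say $C$, depends only on $P$, and it must satisfy $P_n(C)<1/8$. By Chebyshev's inequality this has probability at most $2/n$.

All the bounding events are measurable, so $\limsup_nw_n(1)\le1/J$ for every $J$. $\qedsymbol$

\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3mm}

[1] N. Alon, S. Hanneke, S. Moran, and T. Waknine, Uniform Convergence at Optimal Rate and Scale (2026). arXiv:2610.24336.

[2] K.L. Chung, The Strong Law of Large Numbers (1951). {\it Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 341--352.

[3] S.R. Crowe, Equivalence of Weak and Strong Uniform Glivenko-Cantelli Classes (2023). arXiv:2311.06324.

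[4] I. Csisz\'ar, Sanov Property, Generalized I-Projection and a Conditional Limit Theorem (1984). {\it Annals of Probability} {\bf 12}, 768--793.

[5] R.M. Dudley, Uniform Central Limit Theorems, second edition (2014). {\it Cambridge University Press}.

[6] R.M. Dudley, E. Gin\'e, and J. Zinn, Uniform and Universal Glivenko-Cantelli Classes (1991). {\it Journal of Theoretical Probability} {\bf 4}, 485--510.

[7] L. Gavalakis and I. Kontoyiannis, An Information-Theoretic Proof of a Finite de Finetti Theorem (2021). {\it Electronic Communications in Probability} {\bf 26}.

[8] L. Goldstein and G. Reinert, Stein's Method and the Zero Bias Transformation with Application to Simple Random Sampling (1997). {\it Annals of Applied Probability} {\bf 7}, 935--952.

[9] N.L. Hjort and G. Fenstad, On the Last Time and the Number of Times an Estimator is More than $\epsilon$ from its Target Value (1992). {\it Annals of Statistics} {\bf 20}, 469--489.

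[10] T. Manole and A. Ramdas, Martingale Methods for Sequential Estimation of Convex Functionals and Divergences (2023). {\it IEEE Transactions on Information Theory} {\bf 69}. arXiv:2103.09267.

[11] S. Mendelson and R. Vershynin, Entropy and the Combinatorial Dimension (2003). {\it Inventiones Mathematicae} {\bf 152}, 37--55.

[12] D. Pollard, Limit Theorems for Empirical Processes (1981). {\it Z. Wahrscheinlichkeitstheorie verw. Gebiete} {\bf 57}, 181--195.

[13] J. Sethuraman, On the Probability of Large Deviations of Families of Sample Means (1964). {\it Annals of Mathematical Statistics} {\bf 35}, 1304--1316.

[14] D. Siegmund, Large Deviation Probabilities in the Strong Law of Large Numbers (1975). {\it Z. Wahrscheinlichkeitstheorie verw. Gebiete} {\bf 31}, 107--113.

[15] A.W. van der Vaart and J.A. Wellner, Weak Convergence and Empirical Processes (1996). {\it Springer}.

[16] I. Waudby-Smith, M. Larsson, and A. Ramdas, Distribution-Uniform Strong Laws of Large Numbers (2024). arXiv:2402.00713.

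[17] L. Wu, Large Deviations, Moderate Deviations and LIL for Empirical Processes (1994). {\it Annals of Probability} {\bf 22}, 17--27.

\endgroup

\end{document}
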